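# On the Capability of PID Control for Nonlinear Uncertain Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PID controller can globally regulate all second order Lipschitz systems in Euclidean space with gains that do not depend on the dimension. Can the gains also be independent of the geometry? We study a fully actuated body of unit mass on a complete Riemannian manifold, subject to an unknown force with known Lipschitz-type bounds. The answer turns on the two setpoint weights of the PID law, which have no effect on stability in flat space. We give a necessary and sufficient condition on the gains and weights for global exponential regulation with constants independent of the manifold and the force. Here the derivative term produces an impulse when the error jumps at the cut locus of the setpoint. Suitable weights exist exactly when the gains regulate all linear plants of the class in the Euclidean plane, and they are given explicitly. None of the three standard weightings is suitable. With the usual proportional weight, all gains that stabilize a free Euclidean particle admit a periodic orbit for some force on some nonnegatively curved manifold.

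## 1. Introduction

PID control owes much of its success to the little that one needs to know in order to tune it (Åström and Hägglund, 1995). Zhao and Guo (2016) made this precise for a body moving in $\mathbb R^n$ under Newton's law. A Lipschitz constant of the unknown force suffices to choose gains that give global exponential regulation, and the same gains serve for every $n$.

The Euclidean theory has since become exact. Zhao, Zhu and Guo (2026a) showed that one linear plant decides global regulation for scalar systems with one-sided derivative bounds, and for multivariable affine systems under symmetry assumptions. Zhao (2026) showed that the linear plants decide uniform exponential regulation for multivariable systems with bounded state Jacobians. Both papers also allow an uncertain input channel, which we do not consider.

Many bodies, however, move on curved configuration spaces. Geometric PD control is well developed (Bullo and Murray, 1999). Maithripala and Berg (2015) added a covariant integral of the error and obtained almost global results on Lie groups; see also Maithripala, Madhushani and Berg (2016). Zhang, Sarlette and Ling (2015) rejected constant biases on Lie groups by integrating the whole PD command, so that the velocity enters the integrator, as it will here. For PID control written in joint coordinates, Zhao, Zhu and Guo (2026b) found a manipulator that no scalar gains regulate globally. To our knowledge, it has not been asked which intrinsic PID laws work on *all* manifolds, or how much of the Euclidean gain region survives this requirement.

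There are two obstacles. The Hessian of the squared distance has neither a bound nor a sign. Also, parallel transport around a loop turns the force stored in the integrator, however large that force is.

We will determine all the laws that work, and show that the whole Euclidean gain region survives if the setpoint weights are chosen properly. The proof of necessity turns the failure of a matrix inequality into trajectories on six-dimensional manifolds. We will also give a smooth law for the same gain region, and describe what can and cannot be done without weighting.

Section 2 formulates the problem. Section 3 states the results and Section 4 proves them. Section 5 concludes, and the Appendix contains two lemmas.

## 2. Problem Formulation

Let $M$ be a smooth, connected, complete Riemannian manifold, and let $\nabla_t$ denote covariant differentiation along a curve. A body of unit mass with position $x$ and velocity $v=\dot x$ obeys
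$$\nabla_t v=f(x,v)+u .$$

Fix $L_1,L_2>0$ and write $f_0(x)=f(x,0)$. The class $\mathscr F(M)$ consists of the locally Lipschitz forces $f(x,v)\in T_xM$ such that
$$|f_0(x')-P_\Gamma f_0(x)|\le L_1\,\mathrm{length}(\Gamma),\qquad |f(x,v)-f_0(x)|\le L_2|v|, \tag{1}$$
where $\Gamma$ is any smooth curve from $x$ to $x'$ and $P_\Gamma$ is parallel transport. No bound on $|f_0|$ is assumed. For $M=\mathbb R^n$ and $L_1=L_2=L$, this class contains that of Zhao and Guo (2016).

Given a setpoint $y^*$, the error is a vector
$$e\in E(x):=\{e\in T_xM:\ \exp_x(-e)=y^*,\ |e|=\mathrm{dist}(x,y^*)\}.$$
Off the cut locus of $y^*$ it is unique and smooth, and in $\mathbb R^n$ it equals $x-y^*$. The PID law with gains $K=(k_p,k_i,k_d)\in\mathbb R^3$ and weights $b,c\in\mathbb R$ is
$$u=-bk_pe-z-k_d\big(c\nabla_te+(1-c)v\big),\qquad \nabla_tz=k_ie+(1-b)k_pv, \tag{2}$$
with $z(0)$ arbitrary. The controller uses the metric to form $e$ and to transport $z$. It is the five parameters that are to be independent of $M$.

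In $\mathbb R^n$, (2) equals $-k_pe-k_i\int e-k_d\dot e$ up to a constant, whatever the weights. In general, transport all vectors along the trajectory to $T_{x(0)}M$, and put $X=\int v$ and $Y=X-e$. Up to a constant, (2) becomes
$$u=-k_p(X-bY)-k_i\int(X-Y)-k_d(\dot X-c\dot Y).$$
This is the setpoint-weighted controller of Åström and Hägglund (1995). Curvature makes the apparent setpoint $Y$ move, which is why the weights matter. The standard PID, PI-D and I-PD structures have $(b,c)=(1,1)$, $(1,0)$ and $(0,0)$.

Denote
$$p_1=bk_p,\quad p_0=(1-b)k_p,\quad d_1=ck_d,\quad d_0=(1-c)k_d,$$
and put $\xi=v+d_1e$. The closed loop is
$$\dot x=v=\xi-d_1e,\qquad \nabla_t\xi=f(x,v)-z-p_1e-d_0v,\qquad \nabla_tz=k_ie+p_0v. \tag{3}$$
A *solution* is an absolutely continuous $(x,\xi,z)$ satisfying (3) almost everywhere for some measurable $e(t)\in E(x(t))$.

Off the cut locus, (3) is a locally Lipschitz differential equation. This is the case everywhere on a Hadamard manifold, that is, a complete simply connected manifold of nonpositive curvature. If $e$ jumps at the cut locus, then $v$ jumps by $-d_1$ times as much. This is the familiar derivative kick.

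Let $\eta=z-f_0(x)$. We call $(K,b,c)$ **universal** if there are $C,\lambda>0$ with the following property. For every $M$, every $y^*$ and every $f\in\mathscr F(M)$, each initial state admits a solution on $[0,\infty)$, and every solution satisfies
$$|e(t)|+|\xi(t)|+|\eta(t)|\le C\exp(-\lambda t)\,\big(|e(0)|+|\xi(0)|+|\eta(0)|\big). \tag{4}$$

## 3. The Main Results

Define
$$A(s)=s^2+d_0s+p_0,\qquad B(s)=d_1s^2+p_1s+k_i,$$
$$\chi(s)=sA(s)+B(s)=s^3+k_ds^2+k_ps+k_i.$$
Recall that $\chi$ is Hurwitz if and only if the gains are positive and $k_pk_d>k_i$. For $0<\theta<1$ put
$$W_\theta(\omega)=\frac{L_1^2}{\theta}+\frac{L_2^2\,\omega^2}{1-\theta}.$$

**Theorem 1.** *The law $(K,b,c)$ is universal if and only if $\chi$ is Hurwitz, $c>0$, and there exist $\mu>d_1/2$ and $\theta\in(0,1)$ such that, for all real $\omega$,*
$$\Pi(\omega):=2\mu\,\mathrm{Re}\big(A(i\omega)\overline{B(i\omega)}\big)-|B(i\omega)|^2-\mu^2W_\theta(\omega)>0. \tag{5}$$

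**Remark 1.** The function $\Pi$ is a quadratic polynomial in $\omega^2$. At $\omega=0$, (5) gives $2\mu p_0k_i>k_i^2+\mu^2L_1^2\ge2\mu k_iL_1$. A universal law therefore has
$$c>0,\qquad (1-b)k_p>L_1 .$$
This excludes all three standard structures, for every choice of gains.

We next determine which gains admit suitable weights. For Hurwitz $\chi$, let
$$\kappa=\min_{\omega>0}\frac{|\chi(i\omega)|}{L_1\omega+L_2\omega^2},$$
and let $\omega_*$ be a minimizer. Define $\Omega=\{K:\chi\text{ is Hurwitz and }\kappa>1\}$.

**Theorem 2.** *The following are equivalent.*

1. *In the Euclidean plane, the PID controller with gains $K$ gives $e(t)\to0$ for every linear $f\in\mathscr F(\mathbb R^2)$, every setpoint and every initial state.*
2. *$K\in\Omega$.*
3. *$(K,b,c)$ is universal for some weights $b,c$.*

*If $K\in\Omega$, then $k_i/k_d<\omega_*^2<k_p$, and one may take*
$$b=b^*:=\frac{k_i(k_d\omega_*^2-k_i)}{k_p\omega_*^2(k_p-\omega_*^2)}\in(0,1),\qquad
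0<c<\frac{k_i}{k_d(k_p-\omega_*^2)}\min\Big\{2,\frac{(\kappa^2-1)L_2^2}{2\omega_*^2}\Big\}. \tag{6}$$

**Remark 2.** Near the boundary $\kappa=1$ there is little freedom in the weights. With $P=\chi(i\omega)/(i\omega)$, one has
$$\Pi=\mu^2(|P|^2-W_\theta)-|B-\mu P|^2.$$
Since $W_\theta\ge(L_1+L_2\omega)^2$, condition (5) forces the phases of $B$ and $P$ at $\omega_*$ to differ by less than $\arccos(1/\kappa)$. For $c=0$, these phases agree exactly when $b=b^*$.

The following family needs no minimization.

**Corollary 1.** *Let $a>\sqrt{L_1+L_2^2/4}$ and $\epsilon>0$. Then the law*
$$k_p=a^2+2a\epsilon,\quad k_i=a^2\epsilon,\quad k_d=2a+\epsilon,\quad b=\frac{2\epsilon}{a+2\epsilon},\quad c=\frac{\epsilon}{2a+\epsilon}$$
*is universal.*

Continuous feedback cannot globally asymptotically stabilize a point on a compact manifold (Bhat and Bernstein, 2000). If a smooth law is preferred, one can give up (4) and keep the whole region $\Omega$.

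**Proposition 1.** *Let $K\in\Omega$, $b=b^*$ and $c=0$. In (2), replace $e$ by $\operatorname{grad}U$, where $U:M\to[0,\infty)$ is any smooth proper function. Then, for every $f\in\mathscr F(M)$, all solutions are bounded and $v$, $\eta$ and $\operatorname{grad}U$ tend to zero. If $f$ is smooth and $U$ is a Morse function whose only local minimum is $y^*$, then $x(t)\to y^*$ for almost every initial state.*

The next result shows that too large a proportional weight can destroy convergence itself, and not only its uniformity.

**Proposition 2.** *Let $\chi$ be Hurwitz, let $c$ be arbitrary, and suppose $(1-b)k_p<L_1$, as is the case for $b=1$. Then there are a complete metric of nonnegative sectional curvature on $\mathbb R^3$, a smooth force $f(x)$ satisfying (1), and a setpoint, such that (3) has a nonconstant periodic solution that avoids the cut locus.*

In nonpositive curvature, on the other hand, high gains can replace weighting.

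**Proposition 3.** *Let $\chi$ be Hurwitz. For each sufficiently large $a$, the law with $b=c=1$ and gains $(a^2k_p,a^3k_i,ak_d)$ satisfies (4), with common constants, for all Hadamard manifolds $M$, all setpoints and all $f\in\mathscr F(M)$.*

## 4. Proofs of the Main Results

We begin with a fact about $U_0=\frac12\mathrm{dist}(\cdot,y^*)^2$. This function is locally semiconcave, and each $e\in E(x)$ is a supergradient (Villani, 2009, Chapter 10). Thus, in a chart and uniformly on compact sets,
$$U_0(x+\Delta)\le U_0(x)+\langle e,\Delta\rangle+O(|\Delta|^2),\qquad e\in E(x). \tag{7}$$
Apply (7) along an absolutely continuous curve, with time increments of both signs. For almost every $t$ this gives
$$\frac{d}{dt}U_0(x(t))=\langle e,\dot x(t)\rangle\quad\text{for all } e\in E(x(t)). \tag{8}$$

Along a solution of (3), put $g=f(x,v)-f_0(x)$ and $\beta=\nabla_tf_0(x)$. Then $\nabla_t\xi=\xi'$ and $\nabla_t\eta=\eta'$, where
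$$v=\xi-d_1e,\qquad \xi':=g-\eta-p_1e-d_0v,\qquad \eta':=k_ie+p_0v-\beta. \tag{9}$$

We also regard (9) as three linear forms in five real variables $(\xi,\eta,e,g,\beta)$. For a real symmetric $2\times2$ matrix $Q$ and a real number $\mu$, define the quadratic forms
$$V=(\xi,\eta)Q(\xi,\eta)^T+\mu e^2,\qquad V'=2(\xi,\eta)Q(\xi',\eta')^T+2\mu ev,$$
$$\sigma_1=L_1^2v^2-\beta^2,\qquad \sigma_2=L_2^2v^2-g^2.$$
A quadratic form is evaluated on vectors by replacing products with inner products, which preserves definiteness. By (1) and (8), every solution satisfies
$$\frac{dV}{dt}=V',\qquad \sigma_1\ge0,\qquad\sigma_2\ge0\quad\text{almost everywhere}. \tag{10}$$

**Proof of Theorem 1.** Consider the condition

> **(L)** There exist $Q$, $\mu$ and $\tau_1,\tau_2\ge0$ such that $V'+\tau_1\sigma_1+\tau_2\sigma_2$ is negative definite on $\mathbb R^5$.

The system with $M=\mathbb R$ and $f=0$ will be called the *free system*. It is linear, with state $(\xi,\eta,e)$ and characteristic polynomial $\chi$. A universal law therefore has Hurwitz $\chi$, and we assume this from now on.

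*Step 1: (L) implies universality.* Along nonzero solutions of the free system, $V$ decreases strictly and tends to zero. Hence $V$ is positive definite in $(\xi,\eta,e)$, and in particular $\mu>0$.

On the subspace $\xi=\eta=0$, the form in (L) is
$$\big((\tau_1L_1^2+\tau_2L_2^2)d_1^2-2\mu d_1\big)e^2-\tau_1\beta^2-\tau_2g^2. \tag{11}$$
It follows that $\tau_1,\tau_2,d_1>0$.

By (10), $dV/dt\le-2\lambda V$ for some $\lambda>0$ that depends only on the forms. This proves (4). Since $d_1>0$, Lemma A provides local solutions. By (4) and completeness they remain in a compact set, so they extend to $[0,\infty)$.

*Step 2: (L) is equivalent to the condition of the theorem.* By Step 1, we may restrict (L) to $\mu>0$ and normalize
$$\tau_1=\theta/L_1^2,\qquad \tau_2=(1-\theta)/L_2^2,\qquad 0<\theta<1.$$
We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996), with state $(\xi,\eta)$ and input $(e,g,\beta)$. Its hypothesis that the state matrix has no imaginary eigenvalues can be arranged by a feedback change of the inputs $g,\beta$. The lemma says that $Q$ exists if and only if the Hermitian form
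$$\Psi=2\mu\,\mathrm{Re}(\bar ev)+|v|^2-\tau_1|\beta|^2-\tau_2|g|^2$$
is negative definite on $\{\xi=\eta=0\}$ and on each subspace $\{\xi'=i\omega\xi,\ \eta'=i\omega\eta\}$, $\omega\in\mathbb R$.

By (11), the first requirement is $0<d_1<2\mu$. For the second, eliminating $\xi$ and $\eta$ leaves the single constraint
$$\beta+i\omega g=Av+Be,$$
with $A,B$ evaluated at $i\omega$. Under this constraint, the minimum of $\tau_1|\beta|^2+\tau_2|g|^2$ is $|Av+Be|^2/W_\theta$. The second requirement is therefore that
$$|Av+Be|^2-W_\theta|v|^2-2\mu W_\theta\,\mathrm{Re}(\bar ev)$$
be positive definite in $(v,e)$. This form has a diagonal entry $|B|^2\ge0$ and determinant
$$(|A|^2-W_\theta)|B|^2-|A\bar B-\mu W_\theta|^2=W_\theta\,\Pi .$$
It is positive definite exactly when $\Pi>0$.

*Step 3: universality excludes slowly decaying spirals.* Assume (4), and fix $0<\epsilon<\lambda$. We claim that there is no basis $\xi,\eta,e,g,\beta$ of Euclidean $\mathbb R^5$ on which
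$$V'+2\epsilon V=0\ \text{ for all }(Q,\mu),\qquad \sigma_1>0,\qquad\sigma_2>0. \tag{12}$$

Suppose there is one, and put $\hat\xi=\xi'+\epsilon\xi$ and $\hat\eta=\eta'+\epsilon\eta$. The equalities in (12) say that
$$\langle\xi,\hat\xi\rangle=\langle\eta,\hat\eta\rangle=\langle\xi,\hat\eta\rangle+\langle\eta,\hat\xi\rangle=0,\qquad\langle e,v\rangle=-\epsilon|e|^2 .$$
Since $\xi$ and $\eta$ are independent, there is a skew-symmetric matrix $J$ with $J\xi=\hat\xi$ and $J\eta=\hat\eta$. Multiply all five vectors by $\exp(t(J-\epsilon I))$. The resulting functions of $t$ satisfy
$$\dot\xi=\xi',\quad\dot\eta=\eta',\quad\frac{d}{dt}\frac{|e|^2}{2}=\langle e,v\rangle,\quad|\beta|<L_1|v|,\quad|g|<L_2|v|, \tag{13}$$
and their lengths are proportional to $\exp(-\epsilon t)$.

By Lemma B, on each interval $[0,T]$ the lengths $|e|,|\xi|,|\eta|$ are limits of the corresponding lengths along solutions of (3). Passing to the limit in (4) gives $\exp(-\epsilon T)\le C\exp(-\lambda T)$ for all $T$. This is impossible, and the claim follows.

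*Step 4: universality implies (L).* The four equalities and two inequalities in (12) involve six linear functions of the Gram matrix of the basis. By Step 3, the image of the positive definite cone under these functions misses $\{0\}^4\times(0,\infty)^2$. Separating the two convex cones gives a nonzero $(Q,\mu,\tau_1,\tau_2)$ with $\tau_1,\tau_2\ge0$ and
$$V'+2\epsilon V+\tau_1\sigma_1+\tau_2\sigma_2\le0\quad\text{on }\mathbb R^5. \tag{14}$$

Suppose $\tau_1=\tau_2=0$. Then (14) is affine in $(g,\beta)$, which forces $Q=0$. What remains is $\mu e(v+\epsilon e)\le0$ for all $e,v$, so $\mu=0$, a contradiction. Hence $\tau:=\tau_1L_1^2+\tau_2L_2^2>0$.

Integrate (14) along the free system. Since $\epsilon<\lambda$, we obtain
$$V|_{t=0}\ge\tau\int_0^\infty \exp(2\epsilon t)\,v(t)^2\,dt .$$
If $v\equiv0$, then $e$ is constant, hence zero by (4), and (9) gives $\xi=\eta=0$. Thus $V$ is positive definite.

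Finally, increase both $\tau_j$ by $\delta>0$. By (14), the form in (L) is then at most
$$-2\epsilon V+\delta(L_1^2+L_2^2)v^2-\delta(\beta^2+g^2),$$
which is negative definite for small $\delta$. ∎

**Proof of Theorem 2.** Statement 3 implies statement 1, because in flat space the weights only shift $z(0)$.

Assume statement 1. Identify the plane with $\mathbb C$, and take $y^*=0$ and $f=a_1x+a_2v$ with complex $|a_j|\le L_j$. As the initial state varies, $e$ runs through all solutions of the equation with characteristic polynomial $\chi(s)-a_1s-a_2s^2$. All these polynomials, including $\chi$, are therefore Hurwitz. If $|\chi(i\omega)|\le L_1\omega+L_2\omega^2$ for some $\omega>0$, then suitable $a_1,a_2$ would make $i\omega$ a root. Hence $K\in\Omega$.

Now let $K\in\Omega$. Put $w_*=\omega_*^2$ and
$$\alpha=k_p-w_*,\qquad\gamma=k_d-\frac{k_i}{w_*},\qquad\theta=\frac{L_1}{L_1+L_2\omega_*}.$$
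The function
$$\frac{|\chi(i\sqrt w)|^2}{w}=(k_p-w)^2+\frac{(k_i-k_dw)^2}{w}$$
lies above $\kappa^2(L_1+L_2\sqrt w)^2$ and touches it at $w_*$. The two functions have a common tangent line $T_0+T_1w$ there. Computing it from each of them gives
$$T_0=\alpha(k_p+w_*)-2k_i\gamma=\frac{\kappa^2L_1^2}{\theta},\qquad
T_1=\gamma\Big(k_d+\frac{k_i}{w_*}\Big)-2\alpha=\frac{\kappa^2L_2^2}{1-\theta}. \tag{15}$$

If $\alpha\le0$, then $\gamma\ge k_d-k_i/k_p>0$, and so $T_0<0$, which is false. Thus $\alpha>0$, and $T_1>0$ gives $\gamma>0$. This proves $k_i/k_d<w_*<k_p$.

Take $\mu=k_i/\alpha$ and $b=b^*$, so that $k_i=\mu\alpha$ and $p_1=\mu\gamma>0$. Then (15) becomes
$$T_0=\alpha(2p_0-\alpha),\qquad T_1=\gamma(2k_d-\gamma)-2\alpha. \tag{16}$$
In particular $p_0>0$, so $0<b^*<1$.

With $w=\omega^2$ we have
$$\mathrm{Re}(A\bar B)=(p_0-w)(k_i-d_1w)+d_0p_1w,\qquad |B|^2=(k_i-d_1w)^2+p_1^2w.$$
Substituting $d_0=k_d-d_1$, (15) and (16), and using $\mu k_p-k_i=\mu w_*$, we get
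$$\Pi=\mu^2(\kappa^2-1)W_\theta-2\mu d_1w_*\,w+d_1(2\mu-d_1)w^2 .$$
Under (6), $0<d_1<2\mu$ and all three coefficients of this polynomial in $w$ are positive. Theorem 1 now gives statement 3. ∎

**Proof of Corollary 1.** Here $A=(s+a)^2$, $B=\epsilon(s+a)^2$ and $\chi=(s+\epsilon)(s+a)^2$. Take $\mu=\epsilon$ and $\theta=L_1/(L_1+L_2^2/2)$. By the inequality of arithmetic and geometric means,
$$W_\theta=(L_1+L_2^2/2)(L_1+2\omega^2)\le(\omega^2+L_1+L_2^2/4)^2 .$$
Hence $\Pi=\epsilon^2\big((\omega^2+a^2)^2-W_\theta\big)>0$. ∎

**Proof of Proposition 1.** Keep the notation of the proof of Theorem 2, and put
$$\ell=\frac\alpha\gamma=\frac{k_i}{p_1},\qquad\delta=k_d-\ell,\qquad m=\frac{T_0+\ell^2T_1}{2\alpha}>0,\qquad q=\frac{\eta+\ell v}{m}.$$
By (16), $T_1=\gamma(2\delta-\gamma)$ and $m=p_0+\ell\delta-\alpha$. Since $\xi=v$, equations (9) give
$$\nabla_tv=g-mq-\delta v-p_1e,\qquad m\nabla_tq=(p_0-\ell\delta)v-\ell mq+\ell g-\beta .$$

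Define
$$H=p_1U+\tfrac12|v|^2+\tfrac m2|q|^2,\qquad \Sigma=\big(T_0|q|^2+T_1|v+\ell q|^2\big)^{1/2}.$$
Then
$$\begin{aligned}
\dot H&=-\delta|v|^2+(p_0-\ell\delta-m)\langle q,v\rangle-\ell m|q|^2+\langle g,v+\ell q\rangle-\langle\beta,q\rangle\\
&=-\frac\gamma2|v|^2-\frac{\Sigma^2}{2\gamma}+\langle g,v+\ell q\rangle-\langle\beta,q\rangle .
\end{aligned}$$
By (15), $L_1^2/T_0+L_2^2/T_1=\kappa^{-2}$. The Cauchy–Schwarz inequality therefore bounds the last two terms by $|v|\Sigma/\kappa$, and
$$\dot H\le-\Big(1-\frac1\kappa\Big)\Big(\frac\gamma2|v|^2+\frac{\Sigma^2}{2\gamma}\Big). \tag{17}$$

The sublevel sets of $H$ are compact. By LaSalle's principle, every solution approaches an invariant set on which $v=\eta=0$. On that set, the equation for $v$ gives $\operatorname{grad}U=0$.

Under the additional assumptions, the equilibria are isolated, so every solution converges to one of them. The linearization at an equilibrium also satisfies (17), with $U$ replaced by half its Hessian form. A periodic or constant solution of the linearization thus has $v=\eta=0$, and it vanishes because the Hessian is nonsingular. So the equilibrium is hyperbolic.

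If the linearization is Hurwitz, (17) forces its quadratic function $H$ to be nonnegative, and the critical point is then a local minimum. All equilibria other than the one over $y^*$ therefore have stable manifolds of measure zero. There are at most countably many of them. ∎

**Proof of Proposition 2.** On the interval $\{h\in(0,1):d_0+hd_1>0\}$, consider
$$\nu(h)=p_0+hp_1-\frac{hk_i}{d_0+hd_1}.$$
As $h\to1$, it tends to $k_p-k_i/k_d>0$. At the left endpoint it tends to $p_0$, $p_0-k_i/k_d$ or $-\infty$, according as $d_0$ is positive, zero or negative. Since $p_0<L_1$, we can fix $h$ with $0<\nu:=\nu(h)<L_1$. Define $\omega>0$ by $\omega^2=hk_i/(d_0+hd_1)$.

*The manifold and the force.* For $\epsilon\in(0,1)$, give $\mathbb R^3$ the metric
$$ds^2+\varphi(s)^2(d\rho^2+\sin^2\rho\,d\phi^2),$$
where $\varphi$ is smooth and concave, $\varphi=s$ near zero, and $\varphi=\epsilon(s+s_0)$ for large $s$, with $s_0>0$. This metric is complete and has nonnegative sectional curvature.

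Choose a smooth $\psi$ with $\psi=s$ near zero, $1\le\psi'\le L_1/\nu$, and $\psi=s+s_0$ for large $s$. Put $f=\nu\psi(s)\partial_s$. The symmetric operator $\nabla f$ has eigenvalues $\nu\psi'$ and $\nu\psi\varphi'/\varphi$. Both lie in $[0,L_1]$, because $s\varphi'\le\varphi$. Outside a compact cap, the manifold is a cone with radial coordinate $R=s+s_0$, and there $\nabla f=\nu I$.

*The circle.* Place the setpoint at $R=R_*$, $\rho=0$. Consider the circle on which $\rho\in(0,\pi/2)$ is constant and
$$R=R_*(\cos\epsilon\rho+\epsilon\tan\rho\,\sin\epsilon\rho).$$
Paths from this circle to the setpoint through the cap have length at least $R+R_*-O(1)$, so they are not minimizing when $R_*$ is large. Near the circle, therefore,
$$2U_0=R^2+R_*^2-2RR_*\cos\epsilon\rho .$$
This function is smooth, so the circle avoids the cut locus.

In the orthonormal frame of the $(R,\rho)$ directions, on the circle,
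$$e=R_*\sin\epsilon\rho\,(\epsilon\tan\rho,\ 1),\qquad n:=\operatorname{grad}\log(R\sin\rho)=R^{-1}(1,\ \epsilon^{-1}\cot\rho).$$
These two vectors are parallel. Their inner product does not depend on $R_*$, and it tends to $\rho\cot\rho$ as $\epsilon\to0$. Since $\rho\cot\rho$ takes all values in $(0,1)$, continuity lets us choose $\epsilon$ and $\rho$ with $\langle e,n\rangle=h$. We then take $R_*$ large.

*The solution.* Move along the circle with speed $\omega|e|/h$. The connection of a warped product gives
$$\nabla_te=\langle e,n\rangle v=hv,\qquad\nabla_tv=-|v|^2n=-\frac{\omega^2}{h}e,\qquad\nabla_tf=\nu v .$$
Define $z=f-\nabla_tv-p_1e-(d_0+hd_1)v$, so that Newton's law holds. This field is periodic, and
$$\nabla_tz=(\nu+\omega^2-hp_1)v+(d_0+hd_1)\frac{\omega^2}{h}e=p_0v+k_ie .$$
Hence (3) is satisfied. ∎

**Proof of Proposition 3.** Rescaling time by $a$ restores the gains $K$ and changes the bounds to $L_1/a^2$ and $L_2/a$. It therefore suffices to treat $K$ with small $L_1,L_2$.

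Now $\xi=v+k_de$, and the Hessian comparison theorem gives $\langle\nabla_te,v\rangle\ge|v|^2$. Since $k_pk_d>k_i$, the function
$$H=\frac{k_d}2\big(|v|^2+|\xi|^2\big)+\langle\xi,\eta\rangle+\frac{k_d^2+k_p}{2k_i}|\eta|^2+\frac{2k_pk_d-k_i}{2}|e|^2$$
is positive definite. Omitting the terms in $g$ and $\beta$, we obtain from (8) and (9)
$$\dot H\le-|\eta+k_dv|^2-k_d(k_pk_d-k_i)|e|^2,\qquad
\frac d{dt}\langle\xi,\eta\rangle=-|\eta|^2+\langle e,k_i\xi-k_p\eta\rangle .$$

The second quadratic form is negative definite on the kernel of the first. Thus, for small $\epsilon>0$, the function $H+\epsilon\langle\xi,\eta\rangle$ is positive definite and its derivative is bounded above by a negative definite form. The omitted terms are bounded by a constant multiple of $(L_1+L_2)(|e|^2+|\xi|^2+|\eta|^2)$, so they are absorbed when $L_1,L_2$ are small. None of the constants depends on $M$. ∎

## 5. Conclusions

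For fully actuated bodies of unit mass under the bounds (1), we have characterized the PID laws that regulate exponentially and uniformly over all complete Riemannian manifolds. Curvature imposes no restriction on the gains beyond those imposed by linear plants in the plane. It does restrict the setpoint weights, in a way that excludes the three standard structures.

Some questions remain. The exact set of laws for Hadamard manifolds is strictly larger than the universal set, by Proposition 3, and we have not determined it. It would also be useful to allow an uncertain mass, or a metric that the controller knows only approximately.

## 6. Appendix

The first lemma adapts an argument of Bressan, Cellina and Colombo (1989).

**Lemma A.** *If $d_1>0$, then (3) has a local solution from every initial state. The existence time can be chosen uniformly on compact sets.*

**Proof.** In a chart, (3) has the form $\dot Z=\Phi(Z,e)$ with $Z=(x,\xi,z)$, $e\in E(x)$ and $\Phi$ continuous. The map $E$ is nonempty valued and locally bounded, and it has a closed graph.

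On a short interval $[0,T]$, with $T$ locally uniform, take Euler polygons $Z_j$ whose steps tend to zero. Let $e_j$ be the piecewise constant selections made at their nodes. Along a subsequence, $Z_j\to Z$ uniformly and $e_j\to\bar e$ weakly in $L^2$. Then $\dot x=\xi-d_1\bar e$, and $\bar e(t)$ lies in the convex hull of $E(x(t))$ almost everywhere. By (8),
$$U_0(x(T))-U_0(x(0))=\int_0^T\big(\langle\bar e,\xi\rangle-d_1|\bar e|^2\big)dt .$$

On the other hand, $|e_j|^2=2U_0$ at the nodes. Summing (7) over the steps and passing to the limit gives
$$U_0(x(T))-U_0(x(0))\le\int_0^T\big(\langle\bar e,\xi\rangle-2d_1U_0(x)\big)dt .$$
Since $d_1>0$, it follows that $\int|\bar e|^2\ge\int2U_0(x)=\lim\int|e_j|^2$. The convergence of $e_j$ is therefore strong, and it holds almost everywhere along a further subsequence. Hence $\bar e\in E(x)$ almost everywhere, and $Z$ solves (3). ∎

**Lemma B.** *Let $\xi,\eta,e,g,\beta:\mathbb R\to\mathbb R^5$ be smooth, linearly independent at each time, and satisfy (13) in the notation (9). For each $T>0$ there are complete six-dimensional manifolds $M_\delta$, setpoints, forces in $\mathscr F(M_\delta)$, and solutions of (3) on $[0,T]$ that avoid the cut locus, whose lengths $|e|,|\xi|,|\eta|$ converge uniformly to the given ones as $\delta\to0$.*

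**Proof.** *Step 1: realizing $e$ and $v$.* The vectors $e(t)$ and $v(t)$ are independent. Choose a smooth orthonormal frame $n_1,n_2,n_3$ of their orthogonal complement. For $\vartheta=(t,y)\in\mathbb R\times\mathbb R^3$, put
$$F(\vartheta)=\int_0^tv+\sum_{j=1}^3y_jn_j(t),\qquad r_0(\vartheta)=|e(t)| .$$

At $y=0$, the map $F$ is an immersion and the unit vector $N=e/|e|$ is transverse to it. By (13), $\langle N,dF\rangle=dr_0$ there. The implicit function theorem extends $N$ to a smooth unit field satisfying this equation for $\vartheta$ near $[0,T]\times\{0\}$. The map
$$\Theta(r,\vartheta)=F(\vartheta)+(r-r_0(\vartheta))N(\vartheta)$$
is a local diffeomorphism near the embedded arc $x(t)=(|e(t)|,(t,0))$, $0\le t\le T$. It satisfies $\partial_r\Theta=N$ and $\langle N,d\Theta\rangle=dr$. The pullback of the Euclidean metric thus has the form $dr^2+h_r$, where $h_r$ is a metric in the $\vartheta$ variables.

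Regard $\vartheta$ as a chart of $S^4$, and $(r,\vartheta)$ as polar coordinates on $\mathbb R^5$. With a cutoff equal to one near the arc, interpolate between $h_r$ and the round metric of radius $r$. This produces a complete manifold $M_0$, whose metric still has the form $dr^2+h_r$ and is Euclidean near the origin and near infinity.

The radial rays are minimizing geodesics, so the exponential map at the origin is a diffeomorphism. With the origin as setpoint, the error is $r\partial_r$. Along the arc, the isometry $d\Theta$ carries the velocity to $v(t)$, the error to $e(t)$, and $\nabla_t$ to $d/dt$. We use it to regard all five given functions as vector fields along the arc.

*Step 2: realizing $g$ and $\beta$.* Along the arc, let $S$ be $|\beta|/|v|$ times the reflection that exchanges the directions of $v$ and $\beta$. Then $S$ is smooth and symmetric, and $Sv=\beta$. Extend it to a compactly supported symmetric field on $M_0$ with $\sup\|S\|<L_1$. In the same way, choose a field $G$ with $Gv=g$ on the arc and $\sup\|G\|<L_2$.

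Let $M_\delta=M_0\times\mathbb R$, with last coordinate $s$, setpoint $(0,0)$, and metric
$$\big\langle(I+2\delta\sin s\;S)\,\cdot\,,\,\cdot\,\big\rangle_{M_0}+ds^2 .$$
Extend $S$ and $G$ by zero on $\partial_s$, and take
$$f(x,v)=\delta^{-1}\partial_s+Gv .$$
The covariant derivative of $\partial_s$ is the shape operator of the slices $s=\text{const}$. Therefore
$$\nabla f_0=\cos s\,(I+2\delta\sin s\;S)^{-1}S .$$
For small $\delta>0$, it follows that $M_\delta$ is complete and $f\in\mathscr F(M_\delta)$.

*Step 3: passing to the limit.* As $\delta\to0$, the metrics and their exponential maps converge smoothly on compact sets to those of the product $M_0\times\mathbb R$. The exponential map of the product at the setpoint is a diffeomorphism. Hence any given compact set avoids the cut locus for small $\delta$, and the error fields converge smoothly on it.

In the variables $(x,\xi,\eta)$, the force enters the closed loop only through $g=Gv$ and $\beta=(\nabla f_0)v$. So the closed-loop vector fields converge smoothly on compact sets, even though $f_0$ diverges. The limit is the system (9) on $M_0\times\mathbb R$, with $\dot x=v$, $g=Gv$ and $\beta=\cos s\,Sv$.

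By Step 1 and (13), the curve $(x(t),0)$ with the given $\xi(t)$ and $\eta(t)$ solves this limit system. Continuous dependence on parameters completes the proof. ∎
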